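\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mfX}{\mathfrak{X}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\val}{val}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{On the number of species needed to compute\\ a smoothed ReLU neural network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anderson, Joshi, and Deshpande showed that a feed-forward neural network with the smoothed ReLU activation function can be evaluated by a mass-action system with one dynamic species per non-input node. We ask how many species are needed if only the outputs must appear, exactly, at a unique positive steady state. Inputs are supplied as enzymes, and reactions of any order are allowed. For a hardwired network with $c_0\ge2$ inputs and $c_1$ nodes in its first hidden layer, we prove that $\min(c_0-1,c_1)$ dynamic species besides the outputs suffice, whatever the depth and the other widths. The system we construct converges exponentially from every initial condition and comes down from infinity in finite time. If all positive inputs are allowed, this number is optimal for every architecture, on a set of parameters of positive measure. In contrast, if the weights and biases are also supplied as adjustable concentrations, then one species per hidden node is necessary, so the original construction is optimal in that setting.
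\end{abstract}

\section{Introduction}

Feed-forward neural networks have become a standard target for computation with chemical reaction networks \cite{AJD,FZGD,VCKS}. Anderson, Joshi, and Deshpande \cite{AJD} gave a construction with strong guarantees. Each non-input node receives one species, whose concentration obeys
\begin{equation}\label{eq:node}
\dot x=h+\rho x-x^2 .
\end{equation}
Here $h>0$, and $\rho$ is an affine function of the concentrations in the previous layer. The positive steady state of \eqref{eq:node} is a smoothed version of $\max(\rho,0)$. They proved that the whole system has a unique positive steady state, that every solution approaches it exponentially fast, and that solutions come down from infinity in finite time.

Their definition of an implementation asks for every activation to be displayed by a species, so it fixes the number of species in advance. A user of the neural network, however, reads only the outputs. Call a dynamic species \emph{auxiliary} if it is not an output. We consider three questions.
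\begin{enumerate}
\item Can the outputs be obtained exactly, with the same convergence behavior, from fewer auxiliary species than there are hidden nodes?
\item If so, which feature of the neural network determines how many are needed?
\item Does it matter whether the parameters are built into the rate constants or supplied as concentrations?
\end{enumerate}

Suppose that the neural network has $c_0\ge2$ inputs and $c_1$ nodes in its first hidden layer, and that its parameters are fixed. We show that $\min(c_0-1,c_1)$ auxiliary species suffice (Theorem \ref{thm:upper}). For instance, a network with two inputs needs only one, regardless of its width and depth. The number cannot be lowered for any architecture if all positive inputs are allowed: for almost all parameters, $k$ nodes of the first layer whose weight vectors annihilate a common positive vector force $k$ auxiliary species (Theorem \ref{thm:lower}). If the parameters are supplied as adjustable enzyme concentrations, as the construction in \cite{AJD} permits, then no species can be saved (Theorem \ref{thm:prog}).

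The upper bound concerns the number of species only. Our construction uses exact rate constants, and its reactions have order at least exponential in the number of nodes. The lower bounds apply to all polynomial systems with a unique positive steady state, stable or not.

Among earlier results on size, Vasi\'c et al.\ compile binary-weight ReLU networks with one reaction per node \cite{VCKS}, and show by enumeration that a single ReLU needs five species in a class of rate-independent networks \cite{VSK}. Briat \cite{Briat} counts species and reactions in constructions that approximate a given response. For exact computation, Buisman et al.\ \cite{Buisman} follow the syntax of an algebraic expression, so their species count grows with the expression. Hemery and Fages \cite{HF} start from a single equation $\dot z=\pm P(d,z)$ for an algebraic function, but require convergence only from a suitable domain, and the other roots of $P$ remain steady states of that equation. Our results measure the cost of keeping all such unwanted roots out of the positive orthant. We know of no earlier bound for exact, globally convergent computation of these neural networks that is independent of the number of hidden nodes.

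The closest mathematical ideas come from real algebraic geometry. Mostowski \cite{Mos} separated disjoint closed semialgebraic sets using square roots, and the number of square roots required was studied by Stengle \cite{Stengle} and Br\"ocker \cite{Bro88}. The Br\"ocker--Scheiderer theorem \cite{ABR,Sch} bounds the number of inequalities needed for a basic semialgebraic set in terms of the dimension, and Averkov and Br\"ocker \cite{AB} found the exact number for polyhedra. These results suggest a bound in terms of $c_0$, but they do not provide a dynamical system. Our lower bounds adapt the method of fans of orderings from that theory, which rests on the Baer--Krull construction \cite{ABR,EP}.

We use the following notation. The Euclidean norm is $|\cdot|$. For nonnegative quantities, $f\lesssim g$ means that $f\le cg$ with a constant $c$ that does not depend on the input $d$, and $f\asymp g$ means that $f\lesssim g$ and $g\lesssim f$. We abbreviate $(x_1,\dots,x_{j-1})$ to $x_{<j}$.

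Sections \ref{sec:RN} and \ref{sec:NN} set up the two kinds of network, and Section \ref{sec:results} states the results. Section \ref{sec:upper} contains the construction and Section \ref{sec:lower} the lower bounds. In Section \ref{sec:example} we apply the results to the digit classifier of \cite{AJD}. The standard algebraic facts that we use are stated in Appendix \ref{app}.

\section{Reaction networks}\label{sec:RN}

As in \cite{AJD}, a species is \emph{enzymatic} if no reaction changes its amount, and \emph{dynamic} otherwise. We designate $p$ enzymatic species as inputs, write $d\in\R^p_{\ge0}$ for their concentrations, and absorb any other enzymes into the rate constants, which are fixed. Under mass-action kinetics the $n$ dynamic species satisfy
\begin{equation}\label{eq:system}
\dot x=F(d,x),\qquad x\in\R^n_{\ge0},
\end{equation}
where $F$ is a polynomial map. The system has \emph{order at most $\delta$} if each reaction has at most $\delta$ reactant molecules, inputs included. In that case $F$ has degree at most $\delta$.

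Conversely, a polynomial system \eqref{eq:system} is a mass-action system whenever every monomial of $F_j$ with a negative coefficient contains $x_j$. Indeed, a term of $F_j$ with coefficient $\pm c$, where $c>0$, is produced by the reaction $Y\to Y\pm X_j$ with rate constant $c$, where $Y$ is the complex given by the exponents of the term.

We designate some dynamic species as \emph{outputs} and call the rest \emph{auxiliary}.

\begin{definition}\label{def:compute}
Let $\Omega\subset\R^p_{\ge0}$ and $f:\Omega\to\R^c_{>0}$.
\begin{enumerate}
\item The system \eqref{eq:system} \emph{represents $f$ on $\Omega$} if, for each $d\in\Omega$, it has exactly one steady state $\mfX(d)$ in $\R^n_{>0}$, and the output coordinates of $\mfX(d)$ are $f(d)$.
\item It \emph{reliably computes $f$ on $\Omega$} if, in addition, the following hold for each $d\in\Omega$. The Jacobian $\partial F/\partial x$ is invertible at $\mfX(d)$, every solution starting in $\R^n_{\ge0}$ exists for all $t\ge0$, and there is an $M(d)$ with
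\begin{equation}\label{eq:conv}
|x(t)-\mfX(d)|\le M(d)e^{-t}\qquad\text{for all } t\ge1 \text{ and all } x(0)\in\R^n_{\ge0}.
\end{equation}
\hfill$\triangle$
\end{enumerate}
\end{definition}

The second notion gives smooth dependence on the input, exponential convergence at a rate independent of the input, and convergence from infinity in finite time. It does not assert that the error stays below its initial value, as the inequality defining exponential reliability in \cite{AJD} literally does. That can fail already for \eqref{eq:node}, because a large weight amplifies an error in the previous layer. Any system that is reliable in the sense of \cite{AJD} represents its output function.

\section{Neural networks}\label{sec:NN}

\subsection{The function of a neural network}

Fix $h>0$ and let
\[
\varphi(s)=\tfrac12\big(s+\sqrt{s^2+4h}\big).
\]
This function is positive, strictly increasing, and $1$-Lipschitz. Since $\varphi(s)-\max(s,0)=h/\varphi(|s|)$, we have
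\begin{equation}\label{eq:phi}
0<\varphi(s)-\max(s,0)\le\min\big(\sqrt h,\;h/|s|\big).
\end{equation}

An \emph{architecture} is a list of layer sizes $c_0,\dots,c_m$. We assume throughout that $m\ge2$. The parameters are the weights $W^\ell\in\R^{c_\ell\times c_{\ell-1}}$ and the biases $\beta^\ell\in\R^{c_\ell}$. The pre-activations $\rho^\ell$, activations $a^\ell$, and output $\Psi$ are given by
\[
a^0=d,\qquad \rho^\ell=W^\ell a^{\ell-1}+\beta^\ell,\qquad a^\ell=\varphi(\rho^\ell),\qquad \Psi(d)=a^m .
\]
The network is \emph{hardwired} when its parameters are fixed.

\subsection{The branches of a neural network}

Number the non-input nodes $1,\dots,N$, layer by layer, and collect their activations in a vector $a(d)\in\R^N$. The pre-activation of node $i$ is $\rho_i(d,a(d))$, where $\rho_i(d,A)$ is affine in $d$ and $A_{<i}$. The steady state equations of \eqref{eq:node} are
\begin{equation}\label{eq:branches}
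A_i^2-\rho_i(d,A)A_i-h=0,\qquad i=1,\dots,N.
\end{equation}
Given real $A_{<i}$, the $i$th equation has one positive and one negative root. Hence \eqref{eq:branches} has exactly one solution $A^\sigma(d)$ with each sign pattern $\sigma\in\{+,-\}^N$. We call the positive solution $a(d)$ the \emph{true branch} and the others \emph{false branches}.

Put $s_i(d,A)=2A_i-\rho_i(d,A)$. Then
\begin{equation}\label{eq:gap}
s_i(d,A^\sigma)=\sigma_i\sqrt{\rho_i(d,A^\sigma)^2+4h},\qquad\text{and}\qquad |A^\sigma-a|\ge2\sqrt h\ \text{ on every false branch.}
\end{equation}
For the inequality, take the first $i$ with $\sigma_i=-$. Then $A^\sigma_i$ and $a_i$ are the two roots of the same quadratic.

\begin{lemma}\label{lem:norm}
Let $R$ be a ring of functions of $d$ that contains the polynomials. If $Q\in R[z,w,A_1,\dots,A_N]$, then $\prod_\sigma Q(z,w,A^\sigma)\in R[z,w]$.
\end{lemma}

\begin{proof}
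The product of $Q$ over the two roots $A_N$ is symmetric in those roots. It is therefore a polynomial in their sum $\rho_N$ and their product $-h$, and so lies in $R[z,w,A_{<N}]$. Repeat with $A_{N-1},\dots,A_1$.
\end{proof}

\section{Neural networks and species counts}\label{sec:results}

Fix an architecture with $c_0\ge2$, and put
\[
\kappa=\min(c_0-1,\,c_1).
\]

\begin{theorem}\label{thm:upper}
For every choice of weights and biases, there is a mass-action system with $\kappa$ auxiliary species that reliably computes $\Psi$ on $\R^{c_0}_{\ge0}$. The system is feed-forward: $\dot x_j$ depends only on $d$ and $x_1,\dots,x_j$.
\end{theorem}

Let $k(W^1)$ be the largest number of rows of $W^1$ that annihilate a common vector in $\R^{c_0}_{>0}$.

\begin{theorem}\label{thm:lower}
For Lebesgue almost every choice of weights and biases, the following hold.
\begin{enumerate}
\item Every mass-action system that represents $\Psi$ on $\R^{c_0}_{>0}$ has at least $k(W^1)$ auxiliary species.
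\item For each $\delta$ there is a $B<\infty$ such that every mass-action system of order at most $\delta$ that represents $\Psi$ on $(0,B)^{c_0}$ has at least $k(W^1)$ auxiliary species.
\end{enumerate}
Moreover, $k(W^1)\ge\kappa$ on a nonempty open set of matrices. Thus Theorem \ref{thm:upper} is sharp for every architecture.
\end{theorem}

The restriction on the order in the second statement cannot be dropped.

\begin{prop}\label{prop:box}
For every choice of weights and biases and every $B<\infty$, there is a mass-action system with one auxiliary species that reliably computes $\Psi$ on $[0,B]^{c_0}$.
\end{prop}

In \cite{AJD}, each bias is a difference $b^+-b^-$ of two enzyme concentrations, and so is each weight. One reaction network therefore serves all parameter values. The next result shows what this flexibility costs.

\begin{theorem}\label{thm:prog}
Fix positive weights, and regard $\Psi$ as a function of $(d,b^+,b^-)\in\R^{c_0+2N}_{>0}$, with biases $b^+-b^-$. Every mass-action system that represents this function on $\R^{c_0+2N}_{>0}$ has at least $c_1+\dots+c_{m-1}$ auxiliary species.
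\end{theorem}

The same bound holds when the weights are inputs as well, since their concentrations can be fixed and absorbed into the rate constants. The construction of \cite{AJD} attains it.

\section{Reaction network computation of a hardwired neural network with few species}\label{sec:upper}

A single species can pick out the only positive root of a polynomial of any degree. We will isolate the true branch by making $\kappa$ such choices in succession. Section \ref{sec:prelim} introduces the algebraic and geometric tools, and Section \ref{sec:construction} carries out the construction.

\subsection{Preliminaries}\label{sec:prelim}

Let $K\subset\R^n$ be closed and semialgebraic. Given functions $\xi_1,\dots,\xi_k:K\to\R_{>0}$, let $R_j$ be the ring of functions on $K$ of the form
\[
U(d,\xi_1(d),\dots,\xi_j(d))\,/\,V(d,\xi_1(d),\dots,\xi_j(d)),
\]
where $U$ and $V$ are real polynomials and the denominator has no zero on $K$. Every element of $R_j$ without zeros is invertible in $R_j$.

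\begin{definition}
The functions $\xi_1,\dots,\xi_k$ form a \emph{tower of length $k$ over $K$} if, for each $j$, there is a monic polynomial $p_j\in R_{j-1}[z]$ of degree at least two such that, at every $d\in K$, we have $p_j(0)<0$, the number $\xi_j(d)$ is the only positive root of $p_j$, and this root is simple.\hfill$\triangle$
\end{definition}

By induction, all elements of the rings $R_j$ of a tower are continuous and semialgebraic. A tower pulls back to a tower under any linear map into $K$.

\begin{example}
Let $h=1$, and consider two hidden nodes with pre-activations $d_1-d_2$ and $d_1-d_2+1$. On the true branch, $s_1,s_2\ge2$ and $|s_1-s_2|\le1$, while $s_1^2$ and $s_2^2$ are polynomials in $d$. Hence
\[
\prod_{\pm,\pm}(z+2\pm s_1\pm s_2)=(z+2)^4-2(s_1^2+s_2^2)(z+2)^2+(s_1^2-s_2^2)^2
\]
has three negative roots and the positive root $\xi=s_1+s_2-2$. This is a tower of length one. Since $s_1-s_2=(s_1^2-s_2^2)/(\xi+2)$, the ring $R_1$ contains both hidden activations.\hfill$\square$
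\end{example}

By a \emph{cone} we mean a closed polyhedral cone that has nonempty interior and contains no line. A function on $\R^n$ is \emph{piecewise linear} if it is continuous, and linear on each region cut out by finitely many hyperplanes through the origin. Such functions are Lipschitz, and the class is preserved by maxima, minima, and composition with linear maps.

Let $K\subset\R^n$ be a cone with $n\ge2$, and let $\mathcal A$ be a finite set of nonzero linear forms. We \emph{slice $K$ along $\mathcal A$} as follows. The complement of $K\cup(-K)$ is open and nonempty, so it contains a vector on which no form in $\mathcal A$ vanishes. Choose linear coordinates $d=(d',y)\in\R^{n-1}\times\R$ in which this vector is $(0,1)$. The $y$-axis meets $K$ only at the origin. It follows that the projection $K'$ of $K$ to $\R^{n-1}$ is a cone and that $|y|\lesssim|d'|$ on $K$. We may therefore choose a linear form $r=r(d')$ with $r\ge|d'|+|y|$ on $K$.

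The hyperplanes of $\mathcal A$, together with $y=r$ and $y=-r$, are graphs $y=b_j(d')$ of linear forms $b_1,\dots,b_J$. We call them \emph{walls}, and put
\begin{equation}\label{eq:nu}
\nu=1+\min_j|y-b_j|,\qquad \psi=\Big(\sum_{j=1}^J\frac1{1+(y-b_j)^2}\Big)^{-1}.
\end{equation}
Then $\psi\in R_0$ and $\psi\asymp\nu^2$.

A \emph{chamber} is a nonempty subset of $K$ defined by prescribing a strict sign for every $y-b_j$. Since $|y|\le r$, each chamber $C$ has at least one wall below it and one above it. Let $l_C(d')$ be the maximum of the $b_j$ below $C$. Let $u_C(d')$ be the larger of $l_C(d')$ and the minimum of the $b_j$ above $C$. These two functions are piecewise linear, and at each $d'$ each of them equals some $b_j(d')$. Moreover, for $d\in K$,
\begin{equation}\label{eq:chamber}
l_C\le u_C,\qquad\text{and}\qquad d\in C\iff l_C(d')<y<u_C(d').
\end{equation}

\subsection{Construction}\label{sec:construction}

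There are four steps. We approximate piecewise linear functions, using one root for each dimension beyond the first. We use these approximations to separate the true branch from the false ones. One further root then gives all activations exactly. Finally, we turn the tower into a mass-action system.

\medskip\noindent\textbf{Step 1.} The first step rests on the disjointness of the chambers, which allows one root to serve all of them.

\begin{lemma}\label{lem:PL}
Let $K\subset\R^n$ be a cone, and let $\mathcal F$ be a finite family of piecewise linear functions. There is a tower of length $n-1$ over $K$ such that each $f\in\mathcal F$ differs on $K$ by a bounded amount from some $\wt f\in R_{n-1}$.
\end{lemma}

\begin{proof}
If $n=1$, then $K$ is a half-line and each $f$ is linear on it. Let $n\ge2$. Slice $K$ so that each $f\in\mathcal F$ agrees with a linear form $f_C$ on each chamber $C$. Apply the induction hypothesis on $K'$ to all the functions $l_C$, $u_C$, and $g_j(d')=f(d',b_j(d'))$ with $f\in\mathcal F$. Pull the resulting tower, of length $n-2$, back to $K$. After adding constants to the approximations, we have for some $L\ge0$
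\[
l_C\le\wt l_C\le l_C+L,\qquad u_C-L\le\wt u_C\le u_C .
\]
Define $q_C=(y-\wt l_C)(\wt u_C-y)-L^2-1\in R_{n-2}$. We claim that
\begin{equation}\label{eq:q}
q_C\le-1\ \text{ if } d\notin C,\qquad\qquad q_C\ge1\ \text{ if } d\in C \text{ and } \nu\ge2L+3 .
\end{equation}
If $d\notin C$, then by \eqref{eq:chamber} the product in $q_C$ can be positive only when $\wt u_C<y<\wt l_C$. This interval has length at most $2L$, so the product is at most $L^2$. In the second case both factors are at least $L+2$. This proves \eqref{eq:q}.

Let $I$ consist of the chambers and one further index $0$. Put $q_0=0$, $q^*=\max_{i\in I}q_i$, and $\eta=1/(1+r)$, and define
\[
p(z)=\prod_{i\in I}(z-q_i)-\eta^{|I|}.
\]
At each $d$, at most one $q_i$ is positive. So the product is nonpositive on $[0,q^*]$, and on $(q^*,\infty)$ it increases from $0$ to $\infty$ with positive derivative. Thus $p(0)<0$, and $p$ has a unique positive root $\xi$, which is simple and satisfies $0<\xi-q^*\le\eta$. Append $\xi$ to the tower. The functions
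\[
w_i=\frac{(\xi-q_i)^{-1}}{\sum_{i'\in I}(\xi-q_{i'})^{-1}}\in R_{n-1}
\]
are positive and sum to one. Since $w_i\le(\xi-q^*)/(\xi-q_i)$, we have
\begin{equation}\label{eq:w}
w_i\le\eta\qquad\text{whenever } q_i\le q^*-1 .
\end{equation}

For $f\in\mathcal F$, put
\[
f_0=\sum_{j=1}^J\frac{\psi}{1+(y-b_j)^2}\,\wt g_j,\qquad \wt f=\sum_{i\in I}w_if_i .
\]
The coefficients in $f_0$ sum to one, and $|\wt g_j-f|\lesssim1+|y-b_j|$. Hence $|f_0-f|\lesssim\min(\psi,1+r)$.

It remains to bound each term $w_i|f_i-f|$. For a chamber containing $d$, the term is zero. For any other chamber, $w_C\le\eta$ by \eqref{eq:q} and \eqref{eq:w}, while $|f_C-f|\lesssim r$. For $i=0$ and $\nu<2L+3$, the difference $f_0-f$ is bounded. For $i=0$ and $\nu\ge2L+3$, the point $d$ lies in a chamber, so $q^*\ge1$ and $w_0\le\eta$. Every term is therefore bounded.
\end{proof}

\medskip\noindent\textbf{Step 2.} We next separate the branches. This uses Lemma \ref{lem:PL} only on $K'$, which is why the count comes out sharp.

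\begin{prop}\label{prop:sep}
Consider a hardwired neural network with $n\ge2$ inputs, and let $K\subset\R^n$ be a cone. There are a tower of length $n-2$ over $K$ and a polynomial $G\in R_{n-2}[A]$ that, for every $d\in K$, is positive on the true branch and negative on every false branch.
\end{prop}

\begin{proof}
For a set $S$ of nodes, delete all biases, and replace $\varphi$ by the identity at the nodes in $S$ and by zero at the others. The pre-activation of node $i$ becomes a linear form $\lambda_i^S(d)$, which depends only on $S\cap\{1,\dots,i-1\}$. Slice $K$ along the set of all nonzero $\lambda_i^S$. Each of these forms is a nonzero multiple of some $y-b_j$.

\smallskip\emph{Two estimates for the true branch.} By \eqref{eq:phi}, the pre-activations differ by a bounded amount from those of the ReLU network with the same weights and no biases. The latter equal $\lambda_i^S(d)$ for a set $S$ depending on $d$. So for all $d$ and $i$,
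\begin{equation}\label{eq:scale}
s_i(d,a)\asymp1\qquad\text{or}\qquad s_i(d,a)\asymp1+|y-b_j|\ \text{ for some } j.
\end{equation}

Second, for each chamber $C$ there is an affine map $v_C:\R^n\to\R^N$ with
\begin{equation}\label{eq:affine}
|a(d)-v_C(d)|\lesssim1/\nu\qquad\text{for } d\in C \text{ with } \nu \text{ large}.
\end{equation}
To see this, we construct $v_C$ and a set $S$ node by node, so that the linear part of $v_{C,i}$ is $\lambda^S_i$ if $i\in S$ and zero otherwise. Once the nodes before $i$ are treated, we have $\rho_i(d,a)=\lambda_i^S+\gamma+O(1/\nu)$ on $C$, with a constant $\gamma$. If $\lambda_i^S$ is the zero form, take $v_{C,i}=\varphi(\gamma)$ and $i\notin S$. Otherwise $\lambda_i^S$ has constant sign on $C$, and $|\lambda_i^S|\gtrsim\nu$ for large $\nu$. If the sign is positive, take $v_{C,i}=\lambda_i^S+\gamma$ and $i\in S$. If it is negative, take $v_{C,i}=0$ and $i\notin S$. In all cases \eqref{eq:affine} follows from \eqref{eq:phi} and the Lipschitz property of $\varphi$.

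\smallskip\emph{An approximate sign function.} Apply Lemma \ref{lem:PL} on $K'$ to the functions $l_C$, $u_C$, and $|b_j-b_k|$, and pull the tower back to $K$. Its last ring $R=R_{n-2}$ contains functions $\wt l_C$ and $\wt u_C$ within a bounded distance of $l_C$ and $u_C$. After adding constants, we also obtain positive functions $\mu_{jk}\in R$ with $\mu_{jk}\asymp1+|b_j-b_k|$. Define
\[
\alpha(s)=\frac1{J^2}\sum_{j,k=1}^J\frac{s\,\mu_{jk}}{s^2+\mu_{jk}^2}.
\]
Then $\alpha(s)$ has the sign of $s$, and $|\alpha(s)|\le\frac12$. Furthermore,
\begin{equation}\label{eq:alpha}
|\alpha(s)|\gtrsim1/\nu\qquad\text{if } |s|\asymp1, \text{ or if } |s|\asymp1+|y-b_j| \text{ for some } j.
\end{equation}
In the first case, use a term with $j=k$. In the second, let $k$ attain the minimum in \eqref{eq:nu}. The triangle inequality gives
\[
\tfrac12\big(1+|b_j-b_k|\big)\le1+|y-b_j|\le\nu\,\big(1+|b_j-b_k|\big).
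\]
So $1\lesssim|s|/\mu_{jk}\lesssim\nu$, and the term $(j,k)$ yields \eqref{eq:alpha}.

Every function built below is a quotient of elements of $R[A]$ whose denominator is positive on $K\times\R^N$. It is enough to find such a quotient with the required signs, since its numerator then serves as $G$.

\smallskip\emph{Far from the walls.} Put
\[
\theta_C=\alpha(y-\wt l_C)\,\alpha(\wt u_C-y),\qquad E_C=\frac{|A-v_C(d)|^4}{h^2+|A-v_C(d)|^4},\qquad g_{\rm far}=-\prod_C(E_C-\theta_C).
\]
The function $g_{\rm far}$ is bounded on $K\times\R^N$. Suppose that $\nu$ is large. Then $y-\wt l_C$ and $\wt u_C-y$ have the signs of $y-l_C$ and $u_C-y$, and \eqref{eq:alpha} applies to both. Thus $\nu^{-2}\lesssim|\theta_C|\le\frac14$, and by \eqref{eq:chamber}, $\theta_C$ is positive exactly when $d\in C$.

It follows that each factor $E_C-\theta_C$ with $d\notin C$ is positive and $\gtrsim\nu^{-2}$, for all $A$. Consider the one factor with $d\in C$. On the true branch, $E_C\lesssim\nu^{-4}$ by \eqref{eq:affine}, so this factor is negative, with absolute value $\gtrsim\nu^{-2}$. On a false branch, \eqref{eq:gap} and \eqref{eq:affine} give $|A^\sigma-v_C|\ge\sqrt h$, so $E_C\ge\frac12$ and the factor is at least $\frac14$.

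Let $Q$ be the number of chambers. We have shown that there is a $\nu_0$ such that, wherever $\nu\ge\nu_0$, the function $g_{\rm far}$ has the required sign on every branch and satisfies $|g_{\rm far}|\gtrsim\psi^{-Q}$ there. Let $\tau$ be a positive constant multiple of $\psi$, so small that $\tau\ge\frac12$ implies $\nu\ge\nu_0$.

\smallskip\emph{Near the walls.} For a positive integer $e$, put
\[
g_{\rm near}=\frac12-\sum_{i=1}^N\big(1-\alpha(s_i(d,A))\big)^e .
\]
This function is also bounded. On a false branch some $s_i$ is negative, so $g_{\rm near}\le-\frac12$. Where $\tau\le2$, the function $\nu$ is bounded, so by \eqref{eq:scale} and \eqref{eq:alpha} all the $\alpha(s_i(d,a))$ exceed a positive constant. Fix $e$ so large that $g_{\rm near}\ge\frac14$ on the true branch wherever $\tau\le2$.

\smallskip\emph{Gluing.} We combine the two functions with a high power of $\tau$, a device used for example in \cite[Proposition 2.7]{AB}. Let $g=g_{\rm near}+\tau^{e'}g_{\rm far}$, where $e'>Q$ is a large integer. Where $\tau\le\frac12$, the second term is $O(2^{-e'})$ and the first determines the sign. Where $\frac12\le\tau\le2$, both terms have the required sign. Where $\tau\ge2$, the second term has absolute value at least a fixed multiple of $2^{e'-Q}$, and it dominates the first. So $g$ has the required sign on every branch, for every $d\in K$.
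\end{proof}

\medskip\noindent\textbf{Step 3.} Given a separating polynomial, one more root recovers the entire true branch.

\begin{lemma}\label{lem:last}
Suppose that a tower of length $k-1$ is given, and that $G\in R_{k-1}[A]$ is everywhere positive on the true branch and negative on the false branches. Then the tower extends to one of length $k$ with $a_1,\dots,a_N\in R_k$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:norm}, the polynomials
\[
p(z)=\prod_\sigma\big(z-G(A^\sigma)\big),\qquad \Pi_i(z,w)=\prod_\sigma\big(z-G(A^\sigma)+wA_i^\sigma\big)
\]
have coefficients in $R_{k-1}$. The number $\xi=G(a)$ is a simple positive root of $p$, and all other roots are negative. In particular $p(0)<0$, and we may append $\xi$ to the tower. The product rule gives $\partial_w\Pi_i(\xi,0)=a_i\,p'(\xi)$. Since $p'(\xi)$ never vanishes, $a_i\in R_k$.
\end{proof}

\medskip\noindent\textbf{Step 4.} Let $\Omega\subset\R^{c_0}_{\ge0}$ be closed and semialgebraic. We look for polynomials $P_j(d,x_1,\dots,x_j)$ and functions $\mfX_j:\Omega\to\R_{>0}$ with the following properties.
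\begin{enumerate}
\item[(P1)] $P_j=1$ when $x_j=0$.
\item[(P2)] As a polynomial in $x_j$, $P_j$ has degree at least two, and its leading coefficient is negative on $\Omega\times\R^{j-1}_{\ge0}$.
\item[(P3)] For each $d\in\Omega$, the only positive root of $P_j(d,\mfX_{<j}(d),\cdot)$ is $\mfX_j(d)$, and it is simple.
\end{enumerate}
Property (P1) will give mass-action kinetics. Property (P2) gives the polynomial decay used in \cite{AJD}, even while the earlier species are far from their steady state.

\begin{lemma}\label{lem:poly}
Suppose that a tower of length $k$ over $\Omega$ has $a_1,\dots,a_N\in R_k$. Then there are $P_j$ and $\mfX_j$, for $1\le j\le k+c_m$, that satisfy (P1)--(P3) and have $(\mfX_{k+1},\dots,\mfX_{k+c_m})=\Psi$.
\end{lemma}

\begin{proof}
We begin with an observation. Suppose that $P_1,\dots,P_j$ have been constructed. The graph of $(\mfX_1,\dots,\mfX_j)$ is then the zero set of $\Sigma=P_1^2+\dots+P_j^2$ in $O_j=\Omega\times\R^j_{\ge0}$. Let $V$ be a polynomial that is positive on this graph. On the closed set $O_j\cap\{V\le0\}$, the function $-V/\Sigma$ is continuous and semialgebraic. By Fact \ref{fact:growth} it is strictly less than an everywhere positive polynomial $\Lambda$. So $V+\Lambda\Sigma$ agrees with $V$ on the graph and is positive on all of $O_j$.

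For $j\le k$ we will take $\mfX_j=\xi_j/\gamma_j$ with a positive $\gamma_j\in R_{j-1}$. Such rescalings leave the rings unchanged, so their elements are quotients of polynomials evaluated on the graph. Write
\[
p_j(z)/p_j(0)=1+e_1z+\dots+e_sz^s,\qquad e_i\in R_{j-1},\quad e_s<0 .
\]
Let $\gamma_j$ be the square of a common denominator of the $e_i$. Each $e_i\gamma_j^i$ is then the restriction to the graph of a polynomial $U_i(d,x_{<j})$. By the observation, we may take $U_s$ negative on $O_{j-1}$. Then $P_j=1+\sum_{i=1}^sU_ix_j^i$ satisfies (P1)--(P3).

Now let $i$ be an output node, and write $z$ for the corresponding output variable. By the observation, $a_i=U/V$ on the graph, where $U$ and $V$ are polynomials in $(d,x_1,\dots,x_k)$ and $V>0$ on $O_k$. Equation \eqref{eq:branches} gives $1/A_i^\sigma=(A_i^\sigma-\rho_i(d,A^\sigma))/h$. Hence, by Lemma \ref{lem:norm},
\[
\Phi(d,z)=\prod_\sigma\big(1-z/A_i^\sigma\big)
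\]
is a polynomial in $(d,z)$. It has degree $D=2^N$ in $z$, and $\Phi(d,0)=1$. Write $\Phi=(a_i-z)\Phi_1$. There is a continuous semialgebraic function $c(d)$ with $\Phi_1^2\le c(d)(1+z)^{2D}$ for $z\ge0$. By Fact \ref{fact:growth}, choose a positive polynomial $\Lambda(d)$ with $\Lambda V>c$ on the graph, and put
\[
P=\Phi^2+\Lambda\,z(1+z)^{2D}(U-Vz).
\]
Property (P1) is clear. The leading term in $z$ is $-\Lambda Vz^{2D+2}$, which gives (P2). On the graph,
\[
P=(a_i-z)\Big[a_i\Phi_1^2+z\big(\Lambda V(1+z)^{2D}-\Phi_1^2\big)\Big],
\]
and the bracket is positive for $z>0$. This gives (P3), with root $a_i$.
\end{proof}

The convergence proof follows the layer-by-layer argument of \cite{AJD}.

\begin{lemma}\label{lem:dyn}
Assume (P1)--(P3). There is a polynomial $\Theta(d)=c\,(1+d_1+\dots+d_{c_0})^e$, with $c>0$, such that
\[
\dot x_j=\Theta(d)\,P_j(d,x_1,\dots,x_j)
\]
is a mass-action system with the properties in Definition \ref{def:compute} on $\Omega$ and with steady state $\mfX(d)$.
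\end{lemma}

\begin{proof}
By (P1), the monomials of $\Theta P_j$ that do not contain $x_j$ have positive coefficients. So the system is mass-action and leaves the orthant invariant. By (P3), $\mfX(d)$ is its only positive steady state. The polynomial $P_j(d,\mfX_{<j}(d),\cdot)$ is positive on $[0,\mfX_j(d))$ and negative beyond $\mfX_j(d)$, and its derivative at the root is negative. By Fact \ref{fact:growth}, we may choose $\Theta$ so that $\Theta\,\partial P_j/\partial x_j\le-2$ at $\mfX(d)$, for all $j$ and all $d\in\Omega$. The Jacobian is triangular, so its eigenvalues are then at most $-2$.

Fix $d$. By (P2), while $x_{<j}$ stays in a given compact set, there are $M,c'>0$ such that $\dot x_j\le-c'x_j^2$ whenever $x_j\ge M$. By induction on $j$, every solution is bounded and exists for all $t\ge0$. If $x_{<j}(t)$ lies in that compact set for $t\ge t_0$, comparison gives
\[
x_j(t)\le\max\Big(M,\frac1{c'(t-t_0)}\Big)\qquad\text{for } t>t_0 .
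\]
Applying this on consecutive subintervals of $[0,1]$, we find that $x(1)$ lies in a compact set $\mathcal K$ that does not depend on $x(0)$.

If $x_{<j}(t)\to\mfX_{<j}(d)$, the right side of the $j$th equation converges uniformly on bounded sets of $x_j$. The signs of the limit force $x_j(t)\to\mfX_j(d)$. By induction, every solution converges to $\mfX(d)$. By linearization, the solutions starting in some open neighborhood of $\mfX(d)$ have error at most a fixed multiple of $e^{-t}$. By compactness and continuous dependence, the solutions starting in $\mathcal K$ reach that neighborhood within a uniformly bounded time. This proves \eqref{eq:conv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $\kappa=c_0-1$, apply Proposition \ref{prop:sep} and Lemma \ref{lem:last} to the cone $\R^{c_0}_{\ge0}$. Otherwise $\kappa=c_1$, and we use the cone
\[
K=\{(w_0,w)\in\R\times\R^{c_1}: |w_i|\le w_0\text{ for } 1\le i\le c_1\}.
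\]
For large $\gamma$, the linear map $d\mapsto(\gamma\sum_id_i,\;W^1d)$ sends $\R^{c_0}_{\ge0}$ into $K$. Apply the same two results to the neural network with input $(w_0,w)$, first pre-activation $w+\beta^1$, and the original later layers. Then pull the tower back.

In either case we have a tower of length $\kappa$ over $\R^{c_0}_{\ge0}$ whose last ring contains all activations. Lemmas \ref{lem:poly} and \ref{lem:dyn} complete the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:box}]
By the Weierstrass theorem, there is a polynomial map $v$ with $|a-v|<\sqrt h$ on $\Omega=[0,B]^{c_0}$. By \eqref{eq:gap}, the polynomial $G=h-|A-v(d)|^2$ separates the true branch from the false ones on $\Omega$. Apply Lemmas \ref{lem:last}, \ref{lem:poly}, and \ref{lem:dyn} with $k=1$.
\end{proof}

\section{Lower bounds on the number of species}\label{sec:lower}

A node with pre-activation $\varepsilon-h/\varepsilon$ has the two branches $\varepsilon$ and $-h/\varepsilon$. The first is true when $\varepsilon>0$ and false when $\varepsilon<0$. For small $\varepsilon$ the outputs barely register this change of sign, so an auxiliary species must rule out the false branch. We will show that $k$ independent signs require $k$ species, by treating the small quantities as formal infinitesimals.

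\subsection{Preliminaries}

Order $\Gamma=\Q\times\Z^k$ lexicographically, and let $\KK=\R((\Gamma))$ be the field of Hahn series (Fact \ref{fact:hahn}). Write $\varepsilon_0,\varepsilon_1,\dots,\varepsilon_k$ for the monomials whose exponents are the standard basis vectors. We use the subfields $\KK_0=\R((\Q))$, which is real closed and contains $\varepsilon_0$, and $\LL=\R((\Z^k))$, which contains $\varepsilon_1,\dots,\varepsilon_k$.

Each homomorphism $\chi:\Gamma\to\{\pm1\}$ defines an ordering $<_\chi$ of $\KK$, in which $u\ne0$ is positive when $\chi(\val u)\,u>0$ (Fact \ref{fact:twist}). These $2^k$ orderings correspond to the choices of signs for $\varepsilon_1,\dots,\varepsilon_k$, and $\chi=1$ gives the standard ordering. Call an element \emph{totally positive} if it is positive in all of them. Equivalently, it has a positive leading coefficient and its valuation is \emph{even}, that is, in $2\Gamma$.

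A real semialgebraic function $f$ can be evaluated in any real closed field containing $\R$. We write $f_\chi(d)$ for its value in a real closure of $(\KK,<_\chi)$. If $\rho\in\LL$, then $\rho^2+4h$ has even valuation and a positive leading coefficient, so it is a square in $\LL$. Both roots of $A^2-\rho A-h$ therefore lie in $\LL$, and $\varphi_\chi(\rho)$ is the one that is positive for $<_\chi$. Consequently, a neural network with inputs and biases in $\LL$ has all its activations in $\LL$, for every $\chi$. Also,
\begin{equation}\label{eq:val}
\val\varphi_1(\rho)=0\ \text{ if }\val\rho\ge0,\qquad \val\varphi_1(\rho)=\pm\val\rho\ \text{ if }\val\rho<0 .
\end{equation}

\begin{lemma}\label{lem:fan}
Let $f:\R^p_{>0}\to\R^c_{>0}$ be semialgebraic. Suppose that $d\in\LL^p$ has totally positive coordinates, that $f_\chi(d)\in\LL^c$ for all $\chi$, and that
\begin{enumerate}
\item[(a)] the coordinates of $f_1(d)$ are totally positive;
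\item[(b)] $f_\chi(d)\ne f_1(d)$ for all $\chi\ne1$.
\end{enumerate}
Then for each $\delta$ there is a real number $B$ such that every polynomial system of degree at most $\delta$ that represents $f$ on $(0,B)^p$ has at least $k$ auxiliary variables. In particular, so does every polynomial system that represents $f$ on $\R^p_{>0}$.
\end{lemma}

\begin{proof}
Suppose not. Then there are $\delta$ and $j<k$ such that, for every $B>0$, some system of degree at most $\delta$ with $j$ auxiliary variables represents $f$ on $(0,B)^p$. This is a first-order sentence, so by Fact \ref{fact:tarski} it holds in $\KK_0$. Taking $B=1/\varepsilon_0$, we obtain a system $F$ with coefficients in $\KK_0$. By Fact \ref{fact:tarski} again, $F$ represents $f$ on $(0,B)^p$ in every real closed field containing $\KK_0$. Note that $0<_\chi d_i<_\chi B$ for all $i$ and $\chi$.

Let $\overline\KK$ be a real closure of $\KK$ with its standard ordering. Let $x\in\overline\KK^{\,j+c}$ be the unique positive solution of $F(d,x)=0$. It has auxiliary coordinates $x_1,\dots,x_j$ and output coordinates $f_1(d)$. The field $\EE=\KK(x)$ is a finite extension of $\KK$, so the value group $\Delta$ of its natural valuation contains $\Gamma$ with finite index. We have
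\[
[\Delta:2\Delta]\,[2\Delta:2\Gamma]=[\Delta:\Gamma]\,[\Gamma:2\Gamma],
\]
and $[2\Delta:2\Gamma]=[\Delta:\Gamma]$ because $\Delta$ is torsion-free. Hence $\Delta/2\Delta$ has dimension $k$ over $\Z/2\Z$. Since $j<k$, there is a nontrivial homomorphism $\omega:\Delta\to\{\pm1\}$ with $\omega(\val x_i)=1$ for all $i\le j$.

Twist the ordering of $\EE$ by $\omega$, as in Fact \ref{fact:twist}. The new ordering $<_\omega$ restricts on $\KK$ to $<_\chi$, where $\chi=\omega|_\Gamma$. The auxiliary coordinates of $x$ remain positive by the choice of $\omega$, and the output coordinates remain positive by (a). A real closure of $(\EE,<_\omega)$ is also a real closure of $(\KK,<_\chi)$, and in it $x$ is a positive solution of $F(d,x)=0$. Its output coordinates must therefore be $f_\chi(d)$. By (b), $\chi=1$.

By uniqueness of real closures, there is now an order-preserving $\KK$-embedding $\iota$ of $(\EE,<_\omega)$ in $\overline\KK$. Then $\iota(x)$ is a positive solution of $F(d,\cdot)=0$, so $\iota(x)=x$. Since $x$ generates $\EE$, the map $\iota$ is the inclusion, and $<_\omega$ is the original ordering. This contradicts $\omega\ne1$.
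\end{proof}

\subsection{Proofs of the lower bounds}

In both proofs we put $T=(\varepsilon_1\cdots\varepsilon_k)^{-2}$. This element is totally positive, and its valuation is smaller than that of every $1/\varepsilon_i$. Activations and pre-activations computed in the ordering $<_\chi$ carry the subscript $\chi$, which we omit when $\chi=1$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For almost every $W^1$, any $\min(c_0,c_1)$ rows are linearly independent. Fix such a matrix, let $k=k(W^1)$, and assume that $k\ge1$, since otherwise there is nothing to prove. After renumbering, the rows $W^1_1,\dots,W^1_k$ annihilate some $v\in\R^{c_0}_{>0}$. Then $k\le\kappa$, so these rows are independent. By maximality, no other row annihilates $v$. Choose $u_1,\dots,u_k\in\R^{c_0}$ with $W^1_iu_i=1$ and $W^1_ju_i=0$ for distinct $i,j\le k$. Put
\[
d=Tv+\sum_{i=1}^k\big(\varepsilon_i-h/\varepsilon_i-\beta^1_i\big)u_i .
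\]
The leading term of $d_j$ is $v_jT$, so $d_j$ is totally positive. We show that, for almost all later weights, every layer $\ell\ge1$ satisfies
\begin{enumerate}
\item[(i)] $a^\ell_\chi\ne a^\ell$ for all $\chi\ne1$;
\item[(ii)] $\gamma_\ell=\min\big(0,\min_j\val a^\ell_j\big)$ is even.
\end{enumerate}

For $i\le k$ we have $\rho^1_i=\varepsilon_i-h/\varepsilon_i$. So $a^1_{\chi,i}$ equals $\varepsilon_i$ if $\varepsilon_i>_\chi0$, and equals $-h/\varepsilon_i$ otherwise. This gives (i) for $\ell=1$. For $j>k$ we have $\val\rho^1_j=\val T$. Since $\val\varepsilon_i>0$, equation \eqref{eq:val} gives (ii) for $\ell=1$.

Assume (i) and (ii) for a layer $\ell<m$. We require that $W^{\ell+1}(a^\ell_\chi-a^\ell)\ne0$ for all $\chi\ne1$. If $\gamma_\ell<0$, we also require that no row of $W^{\ell+1}$ annihilates the nonzero real vector of coefficients of $a^\ell$ at the exponent $\gamma_\ell$. These conditions exclude finitely many proper subspaces of matrices, determined by the parameters of layers $1,\dots,\ell$.

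The first condition gives $\rho^{\ell+1}_\chi\ne\rho^{\ell+1}$. Since $\rho=a-h/a$ at every node, (i) follows for layer $\ell+1$. By the second condition, each $\rho^{\ell+1}_j$ has valuation $\gamma_\ell$ if $\gamma_\ell<0$. If $\gamma_\ell=0$, each has nonnegative valuation. In both cases \eqref{eq:val} shows that every $a_j^{\ell+1}$ has even valuation. This proves (ii), and shows that layer $\ell+1$ is totally positive.

Since $m\ge2$, Lemma \ref{lem:fan} applies to $\Psi$ and gives both numbered statements. The parameters for which the conclusion of that lemma fails form a countable union, over $\delta$, of semialgebraic sets. This set is measurable, and Fubini's theorem, applied layer by layer, shows that it is null.

Finally, suppose that the first $\kappa$ rows of $W^1$ are the forms $d_i-d_{c_0}$, for $1\le i\le\kappa$. They are independent and annihilate $(1,\dots,1)$. The first $\kappa$ rows of every nearby matrix therefore annihilate a positive vector.
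\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prog}]
Let $k=c_1+\dots+c_{m-1}$, so that the hidden nodes are $1,\dots,k$. Take $d=(1,\dots,1)$. Choose the hidden biases $\beta_i\in\LL$ so that $\rho_i=\varepsilon_i-h/\varepsilon_i$ when each earlier hidden node $j$ has activation $\varepsilon_j$. Give the output nodes bias zero. Put $b_i^-=T$ and $b_i^+=T+\beta_i$. All of these inputs are totally positive.

In the standard ordering the hidden activations are $a_i=\varepsilon_i$. By \eqref{eq:val} the outputs have valuation zero, so condition (a) of Lemma \ref{lem:fan} holds.

Let $\chi\ne1$, and read all inequalities in the ordering $<_\chi$. The weights are positive, $\varphi_\chi$ is increasing, and $\varphi_\chi(\rho_i)$ is the larger root of the quadratic satisfied by $a_i$. By induction on $i$,
\[
\rho_{\chi,i}\ge\rho_i\qquad\text{and}\qquad a_{\chi,i}=\varphi_\chi(\rho_{\chi,i})\ge\varphi_\chi(\rho_i)\ge a_i .
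\]
Some hidden node has $a_i=\varepsilon_i<0$, and there $a_{\chi,i}>a_i$. Because the weights are positive and $\varphi_\chi$ is strictly increasing, the inequality is strict at every node of every later layer. This gives (b), and Lemma \ref{lem:fan} applies.
\end{proof}

\section{An example}\label{sec:example}

The digit classifier in \cite{AJD} has $c_0=784$, $c_1=40$, and $c_2=10$, so $\kappa=40$. Its parameters are initialized as independent centered Gaussian variables. Consider a network drawn in this way.

We have $k(W^1)=40$ whenever the origin is interior to the convex hull of the $784$ columns of $W^1$ in $\R^{40}$. Wendel's theorem \cite{Wendel} states that $n$ independent standard Gaussian vectors in $\R^s$ lie in a common half-space through the origin with probability $2^{1-n}\sum_{i<s}\binom{n-1}{i}$. Thus $k(W^1)<40$ has probability at most
\[
2^{-783}\sum_{i=0}^{39}\binom{783}{i}\le2^{-783}\Big(\frac{783\,\mathrm e}{39}\Big)^{39}<2^{-549}.
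\]
Outside an event of this probability, Theorem \ref{thm:lower} shows that the $50$ dynamic species used in \cite{AJD} are the fewest with which the network can be represented on all positive inputs.

Now insert $99$ further hidden layers of width $40$, with Gaussian parameters. If the parameters are to remain adjustable, Theorem \ref{thm:prog} shows that $4000$ auxiliary species are necessary. If they are hardwired, the minimum is still exactly $40$, with the same probability as before.

\appendix
\section{Appendix}\label{app}

The first two facts can be found in \cite{BCR}. The last two are standard in valuation theory; see \cite{EP}.

\begin{fact}\label{fact:growth}
If $g$ is a continuous semialgebraic function on a closed semialgebraic subset of $\R^n$, then $|g(x)|\le c(1+|x|^2)^e$ for some $c>0$ and some positive integer $e$.
\end{fact}

\begin{fact}\label{fact:tarski}
Sets defined by first-order formulas over $\R$ are semialgebraic. A first-order sentence with parameters in a real closed field holds in that field if and only if it holds in any given real closed extension. Every ordered field has a real closure, and any two are order-isomorphic over that field.
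\end{fact}

\begin{fact}\label{fact:hahn}
For an ordered abelian group $\Gamma$, the formal series with real coefficients and well-ordered support in $\Gamma$ form a field $\R((\Gamma))$. The valuation $\val u$ is the least exponent of $u$, with $\val0=\infty$, and the standard ordering is given by the sign of the leading coefficient. A positive element with valuation in $2\Gamma$ is a square. If $\Gamma$ is divisible, the field is real closed.
\end{fact}

\begin{fact}\label{fact:twist}
An ordered field has a natural valuation, in which $\val u\ge\val w$ exactly when $|u|\le n|w|$ for some integer $n$. On $\R((\Gamma))$ it is the valuation above. In a finite extension of ordered fields, the smaller value group has finite index in the larger. If $\omega$ is a homomorphism from the value group to $\{\pm1\}$, then declaring $u\ne0$ positive when $\omega(\val u)\,u>0$ defines a field ordering, which differs from the original one unless $\omega=1$.
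\end{fact}

\begin{thebibliography}{99}

\bibitem{AJD} D.~F. Anderson, B. Joshi, and A. Deshpande, \emph{On reaction network implementations of neural networks}, J. R. Soc. Interface \textbf{18} (2021), 20210031; arXiv:2010.13290.

\bibitem{ABR} C. Andradas, L. Br\"ocker, and J.~M. Ruiz, \emph{Constructible sets in real geometry}, Springer, 1996.

\bibitem{AB} G. Averkov and L. Br\"ocker, \emph{Minimal polynomial descriptions of polyhedra and special semialgebraic sets}, arXiv:1002.0921.

\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real algebraic geometry}, Springer, 1998.

\bibitem{Briat} C. Briat, \emph{Reaction machines: universality, memory and complexity of biomolecular computation}, arXiv:2612.42287.

\bibitem{Bro88} L. Br\"ocker, \emph{On the separation of basic semialgebraic sets by polynomials}, Manuscripta Math. \textbf{60} (1988), 497--508.

\bibitem{Buisman} H.~J. Buisman, H.~M.~M. ten Eikelder, P.~A.~J. Hilbers, and A.~M.~L. Liekens, \emph{Computing algebraic functions with biochemical reaction networks}, Artificial Life \textbf{15} (2009), 5--19.

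\bibitem{EP} A.~J. Engler and A. Prestel, \emph{Valued fields}, Springer, 2005.

\bibitem{FZGD} Y. Fan, X. Zhang, C. Gao, and D. Dochain, \emph{Automatic implementation of neural networks through reaction networks, Part I: Circuit design and convergence analysis}, arXiv:2311.18313.

\bibitem{HF} M. Hemery and F. Fages, \emph{Algebraic biochemistry: a framework for analog online computation in cells}, arXiv:2206.09624.

\bibitem{Mos} T. Mostowski, \emph{Some properties of the ring of Nash functions}, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) \textbf{3} (1976), 245--266.

\bibitem{Sch} C. Scheiderer, \emph{Stability index of real varieties}, Invent. Math. \textbf{97} (1989), 467--483.

\bibitem{Stengle} G. Stengle, \emph{A lower bound for the complexity of separating functions}, Rocky Mountain J. Math. \textbf{14} (1984), no.~4.

\bibitem{VCKS} M. Vasi\'c, C. Chalk, S. Khurshid, and D. Soloveichik, \emph{Deep molecular programming: a natural implementation of binary-weight ReLU neural networks}, arXiv:2003.13720.

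\bibitem{VSK} M. Vasi\'c, D. Soloveichik, and S. Khurshid, \emph{CRNs exposed: systematic exploration of chemical reaction networks}, arXiv:1912.06197.

\bibitem{Wendel} J.~G. Wendel, \emph{A problem in geometric probability}, Math. Scand. \textbf{11} (1962), 109--111.

\end{thebibliography}

\end{document}
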